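\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mag}{\operatorname{Mag}_t}
\newcommand{\dm}{d^t_{\mathrm{Mag}}}

\title{Magnitude Distance: A Short Proof of Its Metric Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which metric axioms hold is a basic question about any measure of dataset
similarity. For the \emph{magnitude distance} on finite subsets of $\R^D$, the
main theorem of Torkamani, Gouk and Sarkar states that it is symmetric and
non-negative, vanishes exactly on magnitude-equivalent pairs, and violates the
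triangle inequality when $D>1$. We give a self-contained proof of about a page.
The first three properties come from writing the distance as a sum of two
squares. The last comes from the four vertices of a rhombus and one linear
equation in one unknown. The rhombus replaces a numerically evaluated example
with $1001$ points in $\R^{500}$, and it covers every $D>1$ and every scale.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the theorem of
\citet[Theorem~5.2]{torkamani} on the metric axioms for the magnitude distance,
restated here as Theorem~\ref{thm:main}. Numbering and comparisons refer to the
arXiv preprint of their work.

The original proof passes through five lemmas and a corollary. Besides positive
definiteness of the similarity matrix, it imports the monotonicity of magnitude,
a variational formula together with its equality case, and a counterexample to
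submodularity. That counterexample is evaluated numerically in $\R^{500}$, so the
argument as written leaves out the dimensions $2\le D<500$. Our proof works
directly with the equations that define a weighting. It uses no variational
formula or reduction to submodularity, and it quotes no result about magnitude.

Our contributions are as follows:
\begin{itemize}
\item In Section~\ref{sec:distance}, we express the magnitude distance as a sum
of two squared norms (Lemma~\ref{lem:squares}). Non-negativity and the case of
equality are then handled together.
\item In Section~\ref{sec:axioms}, we complete Theorem~\ref{thm:main} with a
four-point counterexample in the plane that can be checked by hand.
\item In Section~\ref{sec:size}, we show that four points are necessary, and that
the earlier construction does not work in the plane. This is a complement and is
not used for the theorem.
\end{itemize}
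Appendices~\ref{app:pd} and~\ref{app:axioms} contain the whole proof of
Theorem~\ref{thm:main}.

\section{Related Work}

\subsection{Magnitude of Metric Spaces}

\citet{leinster} developed the magnitude of finite metric spaces, including the
variational formula and monotonicity (Proposition~2.4.3 and Corollary~2.4.4
there). The inner product that we use is due to \citet[Section~3]{meckes}, who
describes magnitude as the squared norm of the weighting. The orthogonality
behind Lemma~\ref{lem:squares} appears in dual form as his Corollary~4.3; we only
apply it to the magnitude distance. The observation that weightings with the same
support coincide is from \citet[Lemma~B.3]{torkamani}, and we repeat its short
argument. Our computation for the rhombus is a special case of the one for two
spaces joined at constant distance \citep[Proposition~2.3.13]{leinster}.

\subsection{Submodularity and the Triangle Inequality}

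\citet{andreeva} showed that magnitude is submodular on $\R$ but not in high
dimension: adding the center to the vertices of a cross-polytope can raise the
magnitude by more than $1$. \citet{torkamani} deduced that the triangle
inequality holds on $\R$ and fails in $\R^{500}$. \citet{devriendt} gave formulas
for the magnitude of subspaces and proved submodularity, at large scales, of
certain functions derived from magnitude. We know of no earlier counterexample in
the Euclidean plane.

\section{Preliminaries}

Fix a scale $t>0$. The \emph{similarity} of $x,y\in\R^D$ is
$\zeta(x,y)=e^{-t|x-y|}$, where $|\cdot|$ is the Euclidean norm.

\begin{definition}[Metric Magnitude]
A \emph{weighting} of a finite set $X\subset\R^D$ is a function
$w_X\colon\R^D\to\R$ that vanishes outside $X$ and satisfies
\begin{equation}\label{eq:weight}
\sum_y \zeta(x,y)\,w_X(y)=1\qquad\text{for all }x\in X.
\end{equation}
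The \emph{magnitude} of $X$ is the total weight $\Mag(X)=\sum_x w_X(x)$.
\end{definition}

Extending weightings by zero puts all of them in one vector space, that of
finitely supported real functions on $\R^D$. On this space let
\[
\langle u,v\rangle=\sum_{x,y}u(x)\,\zeta(x,y)\,v(y),
\qquad \|v\|^2=\langle v,v\rangle .
\]
The next fact is classical \citep[Theorem~2.5.3]{leinster}, and it is what makes
magnitude well defined. We prove it in Appendix~\ref{app:pd} for completeness.

\begin{lemma}\label{lem:pd}
If $v\ne0$, then $\|v\|^2>0$. In particular, every finite subset of $\R^D$ has
exactly one weighting.
\end{lemma}

\section{Magnitude Distance}\label{sec:distance}

\begin{definition}[Magnitude Distance; \citealp{torkamani}]
For finite $X,Y\subset\R^D$, put
\[
\dm(X,Y)=2\Mag(X\cup Y)-\Mag(X)-\Mag(Y).
\]
\end{definition}

This quantity measures how far the two weightings move when the sets are merged.

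\begin{lemma}\label{lem:squares}
For all finite $X,Y\subset\R^D$,
\begin{equation}\label{eq:squares}
\dm(X,Y)=\|w_{X\cup Y}-w_X\|^2+\|w_{X\cup Y}-w_Y\|^2 .
\end{equation}
\end{lemma}

\section{Properties}

\subsection{Metric Axioms}\label{sec:axioms}

\begin{definition}[Magnitude Equivalence; \citealp{torkamani}]
Two finite sets $X,Y\subset\R^D$ are \emph{magnitude-equivalent} at scale $t$
when $\{x:w_X(x)\neq0\}=\{y:w_Y(y)\neq0\}$.
\end{definition}

\begin{theorem}\label{thm:main}
For every $t>0$ and $D\ge1$, the following hold on finite subsets of $\R^D$.
\begin{itemize}
\item \textbf{Symmetry:} $\dm(X,Y)=\dm(Y,X)$.
\item \textbf{Non-negativity:} $\dm(X,Y)\ge0$.
\item \textbf{Identity of indiscernibles:} $\dm(X,Y)=0$ if and only if $X$ and
$Y$ are magnitude-equivalent at scale $t$.
\item \textbf{No triangle inequality:} if $D>1$, there are non-empty $X,Y,Z$ with
\[
\dm(X,Z)>\dm(X,Y)+\dm(Y,Z).
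\]
\end{itemize}
\end{theorem}

The first three items are read from \eqref{eq:squares}. For the last, $Y$
consists of the ends of the short diagonal of a rhombus, and $X$ and $Z$ each add
one of the other two vertices. The triangle inequality fails because these two
vertices add more magnitude together than they do separately.

The choice of shape is motivated as follows. If $Y$ is collapsed to the center of
the rhombus, the two gains in magnitude add exactly. Splitting the center into two
points raises $\Mag(Y)$ to first order but lengthens the sides only to second
order, and this tips the balance.

\subsection{Size of the Counterexample}\label{sec:size}

The rhombus uses as few points as possible, and it cannot be replaced by a planar
version of the triple used by \citet{torkamani}.

\begin{proposition}\label{prop:size}
For every $t>0$, we have $\dm(X,Z)\le\dm(X,Y)+\dm(Y,Z)$ in each of these cases:
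\begin{enumerate}
\item $X\cup Y\cup Z\subset\R^D$ has at most three points;
\item $X=\{(\pm\rho,0),(0,\pm\rho)\}$ with $\rho>0$, $Y=\emptyset$ and
$Z=\{(0,0)\}$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The metric axioms that the magnitude distance satisfies follow from Pythagoras'
theorem for weightings. The failure of the triangle inequality needs neither high
dimension nor large sets: at every scale it occurs on four points in the plane.

\appendix

\section{Proofs: Positive Definiteness}\label{app:pd}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Following \citet{schoenberg}, write the exponential as a mixture of Gaussians:
\[
e^{-r}=\frac{2}{\sqrt\pi}\int_0^\infty e^{-s^2}e^{-r^2/(4s^2)}\,ds
\qquad(r\ge0).
\]
(The right side $F(r)$ is continuous, $F(0)=1$, and the substitution
$s\mapsto r/(2s)$ gives $F'(r)=-F(r)$ for $r>0$.) Hence
$\|v\|^2=\frac{2}{\sqrt\pi}\int_0^\infty e^{-s^2}Q(s)\,ds$, where, for a standard
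Gaussian vector $G$ in $\R^D$,
\[
Q(s)=\sum_{x,y}v(x)v(y)\,e^{-t^2|x-y|^2/(4s^2)}
=\mathbb{E}\,\Bigl|\sum_x v(x)\,e^{it\,G\cdot x/(\sqrt2\,s)}\Bigr|^2\ge0 .
\]
As $s\to0$ we have $Q(s)\to\sum_x v(x)^2>0$, so the integral is positive. The
matrix of the linear system \eqref{eq:weight} is therefore invertible.
\end{proof}

\section{Proofs: Metric Axioms}\label{app:axioms}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
Whenever $A\subseteq U$, equation \eqref{eq:weight} for $U$ gives
$\langle w_A,w_U\rangle=\sum_{x\in A}w_A(x)=\Mag(A)$. In particular, every finite
set has $\|w_A\|^2=\Mag(A)$. Expanding the square,
\begin{equation}\label{eq:pyth}
\|w_U-w_A\|^2=\Mag(U)-\Mag(A).
\end{equation}
Take $U=X\cup Y$ and add the cases $A=X$ and $A=Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Symmetry and non-negativity} are immediate from \eqref{eq:squares}.

\medskip\noindent
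\emph{Identity of indiscernibles.}
If $\dm(X,Y)=0$, then $w_X=w_{X\cup Y}=w_Y$ by \eqref{eq:squares} and
Lemma~\ref{lem:pd}, so the supports agree. Conversely, if $w_X$ and $w_Y$ have the
same support $S$, then both are weightings of $S$, so they are equal. This common
function satisfies \eqref{eq:weight} on $X$ and on $Y$. It is thus $w_{X\cup Y}$,
and \eqref{eq:squares} vanishes.

\medskip\noindent
\emph{No triangle inequality.}
We may take $D=2$ and $t=1$, since dividing all coordinates by $t$ and embedding
$\R^2$ in $\R^D$ gives the general case. Let
\[
Y=\{(0,1),(0,-1)\},\qquad X=Y\cup\{(2,0)\},\qquad Z=Y\cup\{(-2,0)\}.
\]
Both points of $Y$ have weight $1/(1+e^{-2})$, so $Y$ has magnitude
$m=2/(1+e^{-2})$. The two new points $(\pm2,0)$ have similarity $p=e^{-\sqrt5}$ to
each point of $Y$, and similarity $q=e^{-4}$ to each other. We have $p<1/2$ and
$m<2$. Since $\sqrt5<9/4$, $e<3$ and $e^2>7$, we also have
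\begin{equation}\label{eq:key}
q/p^2=e^{2\sqrt5-4}<\sqrt e<7/4<m .
\end{equation}

Add $k\in\{1,2\}$ of the new points to $Y$. Give each added point weight $c$, and
give $Y$ the weights $(1-kpc)\,w_Y$. Then \eqref{eq:weight} holds on $Y$ for every
$c$, and at an added point it reads
\[
pm\,(1-kpc)+c+(k-1)qc=1,
\qquad\text{that is,}\qquad
c=\frac{1-pm}{1+(k-1)q-kp^2m}.
\]
The numerator and denominator are positive because $p<1/2$ and $m<2$. The total
weight is $m+kc\,(1-pm)$, so the magnitude exceeds $m$ by $g_k$, where
\begin{equation}\label{eq:gains}
g_1=\frac{(1-pm)^2}{1-p^2m},
\qquad
g_2=\frac{2\,(1-pm)^2}{1-p^2m-(p^2m-q)} .
\end{equation}
By \eqref{eq:key} the second denominator is the smaller one. Hence $g_2>2g_1$, and
\[
\dm(X,Z)=2g_2-2g_1>2g_1=\dm(X,Y)+\dm(Y,Z).\qedhere
\]
\end{proof}

\section{Proofs: Size of the Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
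By the definition of $\dm$, the claim is
\begin{equation}\label{eq:tri}
\Mag(X\cup Z)+\Mag(Y)\le\Mag(X\cup Y)+\Mag(Y\cup Z).
\end{equation}

\emph{Case 1.} Magnitude is monotone by \eqref{eq:pyth}, so \eqref{eq:tri} follows
from submodularity applied to $X\cup Y$ and $Y\cup Z$. By telescoping,
submodularity holds if adding two new points $x,z$ to a set $S$ never gains more
than the sum of their separate gains. Here $S$ has at most one point. For
$S=\emptyset$ the condition is $2/(1+\zeta(x,z))\le2$.

For $S=\{y\}$, put $p=\zeta(x,y)$, $r=\zeta(z,y)$ and $q=\zeta(x,z)$, and let $a,b$
be the weights of $x,z$ in $\{x,y,z\}$. The weight of $y$ is $1-pa-rb$, and
eliminating it leaves
\[
(1-p^2)\,a+(q-pr)\,b=1-p,\qquad (q-pr)\,a+(1-r^2)\,b=1-r .
\]
The determinant $\Delta$ of this system equals that of the similarity matrix, so it
is positive. The Euclidean triangle inequality gives $r\ge pq$, so by Cramer's rule
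\[
a\Delta=(1-r)(1+r-p-q)\ge(1-r)(1-p)(1-q)>0 .
\]
Likewise $b>0$. As $q\ge pr$, the two equations give $a\le1/(1+p)$ and
$b\le1/(1+r)$. The joint gain $(1-p)a+(1-r)b$ is thus at most
$\frac{1-p}{1+p}+\frac{1-r}{1+r}$, which is the sum of the separate gains.

\emph{Case 2.} Here \eqref{eq:tri} says that adding the origin to $X$ gains at most
$1$. The origin has similarity $p=e^{-t\rho}$ to each point of $X$, and
\[
m=\Mag(X)=\frac{4}{1+2p^{\sqrt2}+p^2}<\frac{4}{1+3p^2}.
\]
In particular $p^2m<1$, and the computation of $g_1$ in \eqref{eq:gains} shows that
the gain is $(1-pm)^2/(1-p^2m)$. This is less than $1$ exactly when $2-p-pm>0$, and
\[
2-p-pm>2-p-\frac{4p}{1+3p^2}=\frac{(1-p)(2-3p+3p^2)}{1+3p^2}>0 .\qedhere
\]
\end{proof}

\end{document}
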